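# Minimax Coverage for Split Conformal Classification with Unsupervised Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A split conformal classifier can be calibrated on $n$ unlabeled samples by reusing the $m$ labeled samples that trained its score. The known guarantee, due to Mazuelas, exceeds the supervised coverage gap by two quantities: the Rademacher complexity of a function family at both sample sizes, and an approximation error summed over all $c$ classes. This paper removes the complexity term in $n$ and the sum over classes. For any family, we construct label weights whose coverage gap is of order $\varepsilon+\lambda_c\mathfrak R_m+n^{-1/2}$. Here $\varepsilon$ is the average range of the approximation error across labels, $\mathfrak R_m$ is a worst-case Rademacher complexity at the training size, and $\lambda_c$ grows as $(\log\log c)^{3/2}$. For a fixed target coverage, we prove that this rate is minimax optimal up to $\lambda_c$ for every family generated by $[0,1]$-valued functions. A pilot estimate of the label probabilities further reduces $\varepsilon$ to a product of two errors. For kernel families, a one-pass method gives small explicit constants that do not depend on $c$.

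## 1 Introduction

Split conformal prediction turns a classifier into prediction sets with a prescribed coverage probability [1]. With $n$ held-out labeled samples, the gap between actual and target coverage is of order $n^{-1/2}$ for every distribution and score [2]. Those labels must be withheld from training or collected afterwards, so it is natural to ask whether unlabeled samples can replace them.

Unlabeled samples alone do not suffice [3], and calibration on predicted labels has guarantees that degrade with the classifier's error [4, 5]. Mazuelas [6] avoided both obstacles by weighting the possible labels of each calibration instance so that the weighted sample matches the training sample on a family of functions $\mathcal F$. To our knowledge, his theorems are the best available for arbitrary scores in this setting. They have three costs. The calibration sample must be large enough for uniform convergence over $\mathcal F$, the bias adds up over classes, and the bias can be large when the score is not smooth. The last two are identified as limitations in [6].

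This paper addresses all three by learning, from the training samples alone, a rule that assigns label weights to any instance. The contributions are the following.

- For any family $\mathcal F$, we bound the coverage gap with a complexity term at the training size only. The bias has no sum over classes, and it is a product of two errors when a pilot estimate is available (Theorem 1).
- We prove a lower bound for all calibration methods, which determines the minimax coverage gap up to a factor doubly logarithmic in the number of classes (Theorem 2).
- For kernel families, we obtain a complexity term that is smaller, for every $n$, than the one in [6] with $n=\infty$ (Theorem 3).
- We show that new weights are needed: those of [6] can have zero coverage in problems where our excess gap vanishes (Proposition 1).

The rules we learn are known as multiaccurate or outcome-indistinguishable predictors [7, 8], and related predictors have been used to impute missing outcomes [9]. For binary labels, their sample complexity was characterized up to powers of the accuracy in [10], and online methods give near-optimal rates [12]. For $c$ classes and finite families, the boosting analysis in [11] uses a number of rounds proportional to $\log c$. Our main technical step is a projection that halves a Kullback–Leibler (KL) divergence in each round. It gives the Rademacher rate for arbitrary families, with no logarithm in $m$ and only a double logarithm in $c$.

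*Notations:* $[t]=\{1,\dots,t\}$ and $t_+=\max\{t,0\}$; $\Delta$ is the probability simplex in $\mathbb R^c$, with vertices $e_y$; $\sigma_i$ are independent uniform signs; $\mathbb E_X$ averages over a new instance with the data fixed; and $C,C_0,C_1,\dots$ are absolute constants. For a function $g(x,y)$, we write $g(x)\in\mathbb R^c$ for its vector of values and $\operatorname{osc}g(x)=\max_y g(x,y)-\min_y g(x,y)$.

## 2 Preliminaries and existing approach for unsupervised calibration

Let $(X,Y)$ take values in $\mathcal X\times[c]$ with $c\ge2$, and let $\eta(x)\in\Delta$ be the conditional label probabilities. We observe i.i.d. training samples $\{(\widetilde X_i,\widetilde Y_i)\}_{i\in[m]}$ and, independently, i.i.d. calibration instances $\{X_i\}_{i\in[n]}$ from the same distribution. The score $S$ may depend on the training samples in any way, but not on the calibration instances.

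Scores may use auxiliary noise drawn afresh for each instance, as in the experiments of [6]. Let $\chi_q(x,y)$ be the probability over that noise that $S(x,y)\le q$; for deterministic scores it is an indicator. The prediction sets $\{y:S(x,y)\le q\}$ have training-conditional coverage
$$\operatorname{Cov}(q)=\mathbb E_X\langle\chi_q(X),\eta(X)\rangle .$$
A score is *atomless* if, after training, each $S(X,y)$ has a continuous distribution.

Given label weights $w_i\in\Delta$ and a target $1-\alpha\in(0,1)$, the threshold is computed as in [6]:
$$\widehat H_w(q)=\frac1n\sum_{i,y}w_i(y)\,\mathbb I\{S(X_i,y)\le q\},\qquad \widehat q=\inf\Big\{q:\widehat H_w(q)\ge(1-\alpha)\big(1+\tfrac1n\big)\Big\}.\tag{1}$$

Let $\mathcal F$ be a family of functions on $\mathcal X\times[c]$ with $|f(z)-f(z')|\le B$. We assume that suprema over $\mathcal F$ are measurable. We also take $\mathcal F$ convex and symmetric, since passing to the symmetric convex hull leaves complexities unchanged and can only reduce approximation errors. The weights in [6] minimize the integral probability metric (IPM)
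$$\Phi(w)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\langle f(X_i),w_i\rangle-\frac1m\sum_i f(\widetilde X_i,\widetilde Y_i)\Big| ,$$
optionally under linear constraints that encode prior knowledge. Theorem 1 of [6] states that, with probability at least $1-\delta$,
$$\operatorname{Cov}(\widehat q)\ge1-\alpha-G_{n,m}-\sqrt{\frac{\log(2/\delta)}{2n}},\tag{2}$$
$$G_{n,m}=\Phi(w)+D+2\big(\mathcal R_n(\mathcal F)+\mathcal R_m(\mathcal F)\big)+B\sqrt{\Big(\frac1n+\frac1m\Big)\frac{\log(2/\delta)}2}.\tag{3}$$
Here $\mathcal R_t$ is the Rademacher complexity for $t$ samples, and
$$D=\inf_{f\in\mathcal F}\frac1n\sum_{i,y}\big|\mathbb I\{S(X_i,y)\le\widehat q\}-f(X_i,y)\big| .$$
A corresponding upper bound holds in the absence of ties.

Usually $n$ is much smaller than $m$, so $\mathcal R_n$ is the dominant complexity term. It cannot be reduced by adding training instances to the calibration set, because the score may behave differently on instances it has seen.

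## 3 Unsupervised calibration with learned weight rules

A *weight rule* is a measurable map $p:\mathcal X\to\Delta$. We use (1) with $w_i=p(X_i)$, for a rule learned from training samples. For a difference $u$ of two rules and a block $V$ of instances, define
$$(Au)(f)=\mathbb E_X\langle f(X),u(X)\rangle,\qquad (A_Vu)(f)=\frac1{|V|}\sum_{x\in V}\langle f(x),u(x)\rangle,\qquad \|u\|^2=\mathbb E_X\|u(X)\|_1^2 .$$
Write $\|\tau\|_{\mathcal F}=\sup_{f\in\mathcal F}|\tau(f)|$. The aim is to make $\operatorname{IPM}(p)=\|A(\eta-p)\|_{\mathcal F}$ small. This quantity does not involve the score, so the same samples can train both.

Let $\operatorname{kl}$ be the KL divergence on $\Delta$, and let $\operatorname{KL}(\nu\|p)=\mathbb E_X\operatorname{kl}(\nu(X)\|p(X))$. Pinsker's inequality gives $\|\nu-p\|^2\le2\operatorname{KL}(\nu\|p)$.

The relevant complexity involves only differences between labels:
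$$\mathfrak R_m(\mathcal F)=\sup_{(x_i,y_i,y_i')_{i\in[m]}}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i}\sigma_i\,\frac{f(x_i,y_i)-f(x_i,y_i')}2\Big| .\tag{4}$$
It is at most the largest empirical Rademacher complexity of $\mathcal F$ on $m$ points. Hence it obeys the distribution-free bounds for kernel and Lipschitz families used in [6]. The algorithms take as input a positive number $\mathfrak R\ge\mathfrak R_m(\mathcal F)$.

### 3.1 Label weights from averaged projections

We maintain a rule $p$ with positive entries and an estimate $\tau$ of the residual $A(\eta-p)$. A *round* with parameters $(k,\beta,a,\epsilon)$ takes two unused blocks of training instances: $U=(x_1,\dots,x_{k-1})$, and $V$ of size $k$. For any instance $x$, set $x_k=x$ and solve
$$\min_{w\in\Delta^k}\ \Big[\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i\in[k]}\langle f(x_i),w_i-p(x_i)\rangle-\tau(f)\Big|-\epsilon-a\Big]_++\frac\beta k\sum_{i\in[k]}\operatorname{kl}(w_i\|p(x_i)).\tag{5}$$
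Let $\pi(x)$ be the component $w_k$ of the solution. The round returns
$$p'=\frac{p+\pi}2,\qquad \tau'=\tau-A_V(p'-p).\tag{6}$$
Problem (5) is convex and contains the same type of supremum as $\Phi$.

The idea is as follows. By exchangeability, the average $\bar\pi=\mathbb E_U\pi$ over all possible blocks has small IPM, although the computable rule $\pi$ need not. Suppose that some rule $\nu$ has small IPM and $\operatorname{KL}(\nu\|p)=I$. The Pythagorean inequality for KL projections gives, up to sampling errors,
$$\operatorname{KL}(\bar\pi\|p)+\mathbb E\operatorname{KL}(\nu\|\pi)\le I .$$
By joint convexity, $(p+\pi)/2$ is then within expected divergence $I/2$ of $(\bar\pi+\nu)/2$, which again has small IPM. The uniform rule starts with $I\le\log c$, so about $\log\log c$ rounds bring $I$ to a constant. Later updates shrink geometrically and can be estimated on geometrically shrinking blocks.

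The ingredients are classical: leave-one-out prediction [13], the geometry of KL projections [14], and multilevel estimation [15].

**Algorithm 1: averaged projections.**
*Input:* $N$ training samples, a rule $p^{\rm in}$ with positive entries, and an integer $\Lambda\ge0$.

1. Set $k=\lfloor N/(2\Lambda+9)\rfloor$, and return $p^{\rm in}$ if $k=0$. Otherwise set $r=\mathfrak R\sqrt{m/k}$ and, for $t\ge-\Lambda$,
$$k_t=\lfloor k(3/4)^{t_+}\rfloor,\quad\beta_t=r(3/2)^t,\quad a_t=160\,r(8/9)^{t_+},\quad\epsilon_t=40r+2\sum_{-\Lambda\le s<t}a_s .$$
2. Set $p_{-\Lambda}=p^{\rm in}$. Let $\tau_{-\Lambda}(f)$ be the average of $\langle f(\widetilde X_i),e_{\widetilde Y_i}-p^{\rm in}(\widetilde X_i)\rangle$ over $k$ samples.
3. For $t=-\Lambda,-\Lambda+1,\dots$, while $k_t\ge1$, obtain $(p_{t+1},\tau_{t+1})$ by a round with parameters $(k_t,\beta_t,a_t,\epsilon_t)$.
4. Return the last rule $p_T$.

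The algorithm uses at most $k+2k(\Lambda+4)\le N$ samples. Once the values at the block instances are stored, evaluating $p_T(x)$ takes one convex program per round.

The next algorithm raises the confidence and incorporates a *pilot* $p^0$. This is any rule with positive entries that is independent of the $m$ samples and of the calibration instances. The pilot can be uniform. It can also be fitted on half of the training set, in which case $m$ counts the other half and the score may still use both halves. Set
$$\Lambda_c=\lceil\log_{3/2}\log c\rceil\ge0,\qquad\lambda_c=(\Lambda_c+1)^{3/2},\qquad\Gamma=\lambda_c\,\mathfrak R\sqrt{\log(2/\delta)} .$$

**Algorithm 2: selection of the weight rule.**

1. Set $J=\lceil\log_2(4/\delta)\rceil$ and $M=\lfloor m/2\rfloor$, and return $p^0$ if $M<J$. Otherwise, form a validation block of $M$ training samples and $J$ further disjoint groups of $\lfloor M/J\rfloor$ samples.
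2. On each group, run Algorithm 1 twice: from the uniform rule with $\Lambda=\Lambda_c$, and from $p^0$ with $\Lambda=0$.
3. For each candidate $p$, compute on the validation block
$$\widehat{\operatorname{IPM}}(p)=\sup_{f\in\mathcal F}\Big|\frac1M\sum_i\langle f(\widetilde X_i),e_{\widetilde Y_i}-p(\widetilde X_i)\rangle\Big|,\qquad \widehat d(p)^2=\frac1M\sum_i\|p(\widetilde X_i)-p^0(\widetilde X_i)\|_1^2 .$$
4. Among the candidates with $\widehat{\operatorname{IPM}}(p)\le C_0\Gamma$, return one with the smallest $\widehat d$. Return $p^0$ if there is none. The constant $C_0$ is fixed in Appendix B.

### 3.2 Performance guarantees

For $j=1,2$, define the approximation errors and the pilot error
$$D_j(g)=\inf_{f\in\mathcal F}\Big(\mathbb E_X\big[\operatorname{osc}(g-f)(X)\big]^j\Big)^{1/j},\qquad \rho_m=\sqrt{\operatorname{KL}(\eta\|p^0)}+\sqrt{\frac{\log(2/\delta)}m}.$$
The algorithms do not need to know these quantities.

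**Theorem 1.** Let $\widehat q$ be given by (1) with the weight rule from Algorithm 2. For every distribution, score, family $\mathcal F$, and pilot, and all $\alpha,\delta\in(0,1)$,
$$\operatorname{Cov}(\widehat q)\ge1-\alpha-G_m-\sqrt{\frac{\log(2/\delta)}{2n}}\tag{7}$$
with probability at least $1-\delta$, where
$$G_m=\min\big\{D_1(\chi_{\widehat q}),\ C\rho_mD_2(\chi_{\widehat q})\big\}+C\lambda_c\,\mathfrak R\sqrt{\log(2/\delta)} .\tag{8}$$
If the score is atomless, then also, with probability at least $1-\delta$,
$$\operatorname{Cov}(\widehat q)\le1-\alpha+\frac1n+G_m+\sqrt{\frac{\log(2/\delta)}{2n}} .\tag{9}$$

*Proof.* See Appendix B. ∎

The excess gap (8) improves on (3) in three respects.

*Calibration size.* The calibration sample enters (8) only through the threshold at which the bias is evaluated. For bounded Lipschitz functions on $[0,1]^d$, with $d\ge3$ and $c$ fixed, the stochastic part of the gap falls from $n^{-1/d}+m^{-1/d}$ to $n^{-1/2}+m^{-1/d}$. For set rules in a class of VC dimension $v$, a gap $\gamma$ needs $O(\gamma^{-2})$ calibration instances instead of $O(v\gamma^{-2})$. No sharper analysis of the original weights can give this improvement, as Proposition 1 in Appendix E shows.

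*Number of classes.* At every instance, $\operatorname{osc}(g-f)\le\sum_y|g-f|$. An error of at most $\gamma$ on each label contributes up to $c\gamma$ to $D$, but at most $2\gamma$ to $D_1$. The complexity of a particular family may still grow with $c$, and Theorem 2 shows that this growth is unavoidable. Unlike $D$, the quantity $D_1$ is averaged over the population, so it gives no credit for interpolating the $n$ calibration instances.

*Non-smooth scores.* The bias is at most $C\rho_mD_2$, a product of the kind found in doubly robust calibration [16]. Since $D_2\le1$, a pilot that is consistent in KL divergence makes the bias vanish for every score. Errors $\rho_m$ and $D_2$ of order $m^{-1/4}$ give a bias of order $m^{-1/2}$. A poor pilot leaves the bound $D_1$ intact.

The last two improvements apply even when $n\ge m$. Appendix E adds a version whose complexity adapts to the distribution of $X$. It also gives a correction of the threshold that retains the guarantee (2), up to a constant factor, together with (7) and (9).

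### 3.3 Minimax optimality

Let $\mathcal F$ be the symmetric convex hull of a nonempty family $\mathcal G$ of $[0,1]$-valued functions, and let $\varepsilon\in[0,1]$.

A *problem* consists of a distribution and a possibly randomized learner that maps training samples to atomless scores with $D_1(\chi_q)\le\varepsilon$ for all $q$. A *calibration method* chooses $\widehat q$, possibly at random, from the training samples, the whole function $S$, and the calibration instances. It knows $\mathcal F$ and $\varepsilon$, but has no other access to the learner. The minimax coverage gap is
$$\mathcal M=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\,|\operatorname{Cov}(\widehat q)-(1-\alpha)| .$$

**Theorem 2.** If $\mathcal X$ is infinite, $m\ge2$, and $n\ge1$, then for every $\mathcal G$,
$$\frac{\min\{\alpha,1-\alpha\}}{28}\Big(\varepsilon+\mathfrak R_m(\mathcal F)+\frac1{\sqrt n}\Big)\ \le\ \mathcal M\ \le\ \varepsilon+C\lambda_c\,\mathfrak R_m(\mathcal F)+\frac3{\sqrt n}.$$

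*Proof.* See Appendix C. ∎

Thus all three terms are necessary. For fixed $\alpha$ and $c$, the bounds match up to constants for every such family and all sample sizes. In particular, no amount of unlabeled data reduces the term $\mathfrak R_m(\mathcal F)$.

## 4 Kernel-based implementation

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$ on $\mathcal X\times[c]$ with $0\le K\le\kappa^2$, and write $\phi(z)=K(z,\cdot)$. In this case the projections can be replaced by the vote fractions of a perceptron [17]. The moment-matching property of such updates is known from herding [18] and defensive forecasting [19, 20]; here we derive its consequences for coverage.

**Algorithm 3: kernel-based weight rule.**

1. Set $\theta_0=0\in\mathcal H$.
2. For $t\in[m]$, let $\widehat y_t(x)$ be the smallest label maximizing $\theta_{t-1}(x,y)$, and set
$$\theta_t=\theta_{t-1}+\phi(\widetilde X_t,\widetilde Y_t)-\phi(\widetilde X_t,\widehat y_t(\widetilde X_t)).$$
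3. Return $p(x)=\frac1m\sum_{t\in[m]}e_{\widehat y_t(x)}$.

**Theorem 3.** Let $\widehat q$ be given by (1) with the weight rule from Algorithm 3. Both conclusions of Theorem 1 hold with $G_m$ replaced by
$$G_m^K=\inf_{f\in\mathcal H}\Big\{\mathbb E_X\operatorname{osc}(\chi_{\widehat q}-f)(X)+\kappa\big(\sqrt2+2\sqrt{\log(4/\delta)}\big)\frac{\|f\|_{\mathcal H}}{\sqrt m}\Big\}.$$

*Proof.* See Appendix D. ∎

In Theorem 2 of [6], the bias is summed over labels and the coefficient of $\|f\|_{\mathcal H}$ is
$$2\kappa\big(1+\sqrt{\log(2/\delta)}\big)\sqrt{1/n+1/m}.$$
For $\delta\le1/2$, the coefficient in Theorem 3 is smaller than this even at $n=\infty$. Algorithm 3 has no parameters other than the kernel. It produces all the calibration weights with $O((m+n)mc)$ kernel evaluations and solves no quadratic program.

## 5 Conclusion

When label weights are learned from the training samples, the calibration instances only have to locate a quantile, which they do at the supervised rate. The remaining coverage gap consists of an approximation error and a complexity term at the training size. Both are unavoidable for a method that receives the score as a black box.

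**Limitations.** The constants in Theorem 1 are large, and Algorithm 2 needs an upper bound on $\mathfrak R_m(\mathcal F)$. The confidence factor multiplies the complexity in (8), whereas it is additive in (3). The complexity (4) is a worst-case quantity and can exceed $\mathcal R_m(\mathcal F)$ for favorable distributions; Propositions 2 and 3 address those cases. We do not know whether $\lambda_c$ can be removed for general families. We report no experiments.

# Appendices

## A Auxiliary lemmas

Throughout, $L=\sqrt m\,\mathfrak R$. We use repeatedly that $|\langle g,u\rangle|\le\frac12\operatorname{osc}(g)\|u\|_1$ whenever the entries of $u$ sum to zero.

**Lemma 1.** Let $p$ be a weight rule such that $(p,S)$ is independent of the calibration instances. Let $\widehat q$ be given by (1) with $w_i=p(X_i)$, and let $H(q)=\mathbb E_X\langle\chi_q(X),p(X)\rangle$. For $s>0$,
$$\mathbb P\{H(\widehat q)<1-\alpha-s\}\le e^{-2ns^2}.$$
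If the score is atomless, then also $\mathbb P\{H(\widehat q)>1-\alpha+1/n+s\}\le e^{-2ns^2}$. Moreover, for all $q$ and all bounded $f$,
$$|\operatorname{Cov}(q)-H(q)|\le|A(\eta-p)(f)|+\tfrac12\,\mathbb E_X\big[\operatorname{osc}(\chi_q-f)(X)\,\|\eta(X)-p(X)\|_1\big].\tag{10}$$

*Proof.* Condition on $(p,S)$. Then $H$ is a distribution function, and $\widehat H_w(q)$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $H(q)$. The same holds for left limits.

For the first bound we may assume $1-\alpha-s>0$. Let $q_1=\inf\{q:H(q)\ge1-\alpha-s\}$. The event in question implies $\widehat q<q_1$, and hence $\widehat H_w(q_1^-)\ge1-\alpha$. Since $H(q_1^-)\le1-\alpha-s$, Hoeffding's inequality gives the bound.

For the second we may assume $1-\alpha+1/n+s<1$. By continuity, $H$ takes this value at some $q_2$. The event implies $\widehat q>q_2$, and hence $\widehat H_w(q_2)<1-\alpha+1/n$. Hoeffding's inequality applies again.

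Finally, (10) follows by writing $\chi_q=f+(\chi_q-f)$ in $\operatorname{Cov}(q)-H(q)=\mathbb E_X\langle\chi_q(X),\eta(X)-p(X)\rangle$. ∎

The next lemma shows that small updates have proportionally small sampling error. It uses the Khinchin–Kahane inequality with its best constant [21]: in any normed space,
$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|^2\le2\Big(\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|\Big)^2.\tag{11}$$
The repetition argument in the proof is borrowed from the theory of spaces of type 2 (see [22]).

**Lemma 2.** We have $\operatorname{osc}f(x)\le3L$ for all $f\in\mathcal F$ and all $x$. If $k\le m/2$ and $(X_i,u_i)_{i\in[k]}$ are i.i.d., with $u_i\in\mathbb R^c$ bounded and summing to zero, then
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i}\langle f(X_i),u_i\rangle-\mathbb E\langle f(X_1),u_1\rangle\Big|^2\le\frac{32L^2}k\,\mathbb E\|u_1\|_1^2 .$$

*Proof.* By (11), a sum of $j$ signs has expected absolute value at least $\sqrt{j/2}$. Taking all triples equal in (4) gives $\operatorname{osc}f(x)\le2\sqrt2L$.

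Fix $k$ triples and a nonzero vector $b\in[0,\infty)^k$. Put $v_i(f)=(f(x_i,y_i)-f(x_i,y_i'))/2$ and $n_i=\lceil mb_i^2/(2\|b\|_2^2)\rceil$, so that $\sum_in_i\le m/2+k\le m$. In (4), repeat the $i$-th triple $n_i$ times and fill the remaining positions with triples having $y=y'$. Let $W_i$ be independent sums of $n_i$ signs. Jensen's inequality and the contraction principle give
$$m\mathfrak R\ \ge\ \mathbb E\Big\|\sum_i\sigma_i|W_i|v_i\Big\|_{\mathcal F}\ \ge\ \mathbb E\Big\|\sum_i\sigma_i\sqrt{n_i/2}\;v_i\Big\|_{\mathcal F}\ \ge\ \frac{\sqrt m}{2\|b\|_2}\,\mathbb E\Big\|\sum_i\sigma_ib_iv_i\Big\|_{\mathcal F}.$$
With (11), this yields $\mathbb E\|\sum_i\sigma_ib_iv_i\|_{\mathcal F}^2\le8L^2\|b\|_2^2$.

A zero-sum vector $u$ equals $\|u\|_1\,\mathbb E(e_y-e_{y'})/2$, where $y$ and $y'$ are drawn from its normalized positive and negative parts. By Jensen's inequality, for fixed $(x_i,u_i)$,
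$$\mathbb E\sup_f\Big|\sum_i\sigma_i\langle f(x_i),u_i\rangle\Big|^2\le8L^2\sum_i\|u_i\|_1^2 .$$
Symmetrization costs a factor $4$ in the second moment and completes the proof. ∎

**Lemma 3.** Consider one round with fixed $(p,\tau)$ and parameters $k\ge1$, $\beta>0$, $a,\epsilon\ge0$. Let $\nu$ be a rule with $I=\operatorname{KL}(\nu\|p)<\infty$. Define $\bar\pi=\mathbb E_U\pi$, $\nu'=(\nu+\bar\pi)/2$, and
$$h=\big[\|A(\nu-p)-\tau\|_{\mathcal F}-\epsilon\big]_+,\qquad h'=\big[\|A(\nu'-p')-\tau'\|_{\mathcal F}-\epsilon-2a\big]_+,$$
$$Q=\tfrac12\,\mathbb E\big[\operatorname{KL}(\pi\|p)+\operatorname{KL}(\nu\|\pi)\big].$$
Let $U^+$ be $U$ together with one independent instance, and put
$$Z=\|(A_{U^+}-A)(\nu-p)\|_{\mathcal F},\qquad Z'=\|(A_V-A)(p'-p)\|_{\mathcal F}.$$
Then
$$\mathbb E\operatorname{KL}(\nu'\|p')\le Q,\qquad\mathbb E\|p'-p\|^2\le Q,\tag{12}$$
$$\mathbb Eh'+\beta Q\le h+\tfrac12\beta I+\tfrac12\mathbb E[Z-a]_++\mathbb E[Z'-a]_+ .\tag{13}$$

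*Proof.* Joint convexity of the divergence gives
$$\operatorname{KL}\Big(\frac{\nu+\bar\pi}2\,\Big\|\,\frac{\pi+p}2\Big)\le\frac12\operatorname{KL}(\nu\|\pi)+\frac12\operatorname{KL}(\bar\pi\|p),$$
and also $\operatorname{KL}(\bar\pi\|p)\le\mathbb E\operatorname{KL}(\pi\|p)$. This proves the first part of (12). The second follows from $\|p'-p\|^2=\frac14\|\pi-p\|^2\le\frac12\operatorname{KL}(\pi\|p)$.

Now solve (5) on $U^+=(X_1,\dots,X_k)$, and let $\varphi(w)$ denote the first term of its objective. The function $\varphi$ is convex and Lipschitz. The minimizer $w$ is unique by strict convexity, and its entries are positive because $s\log s$ has slope $-\infty$ at zero.

Write $p_i=p(X_i)$ and $\nu_i=\nu(X_i)$. Optimality of $w$ along the segment towards $(\nu_i)_i$, together with convexity of $\varphi$, gives
$$0\le\varphi(\nu)-\varphi(w)+\frac\beta k\sum_i\langle\log(w_i/p_i),\nu_i-w_i\rangle .$$
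Each inner product equals $\operatorname{kl}(\nu_i\|p_i)-\operatorname{kl}(\nu_i\|w_i)-\operatorname{kl}(w_i\|p_i)$.

By uniqueness, permuting the instances permutes the solution. Every pair $(X_i,w_i)$ therefore has the distribution of $(X_k,\pi(X_k))$. Taking expectations,
$$\mathbb E\varphi(w)+2\beta Q\le\mathbb E\varphi(\nu)+\beta I\le h+\mathbb E[Z-a]_++\beta I .\tag{14}$$
In particular, $Q$ is finite. The same symmetry shows that $\frac1k\sum_i\langle f(X_i),w_i-p_i\rangle$ has mean $A(\bar\pi-p)(f)$. Jensen's inequality then gives
$$\mathbb E\varphi(w)\ge\bar h:=\big[\|A(\bar\pi-p)-\tau\|_{\mathcal F}-\epsilon-a\big]_+ .$$
Finally, (6) implies
$$A(\nu'-p')-\tau'=\tfrac12\big(A(\nu-p)-\tau\big)+\tfrac12\big(A(\bar\pi-p)-\tau\big)+(A_V-A)(p'-p).$$
Hence $h'\le(h+\bar h)/2+[Z'-a]_+$. Combining this with (14) proves (13). ∎

**Lemma 4.** Suppose $1\le N\le m/2$ and $\rho^2:=\operatorname{KL}(\eta\|p^{\rm in})\le(3/2)^\Lambda$. The output $p$ of Algorithm 1 satisfies
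$$\mathbb E\operatorname{IPM}(p)\le C(\Lambda+1)^{3/2}L/\sqrt N .$$
If $\Lambda=0$, then also $\|p-p^{\rm in}\|\le40\rho$ with probability at least $3/4$.

*Proof.* If $k=0$, then $N<2\Lambda+9$, the output is $p^{\rm in}$, and $\operatorname{IPM}(p)\le3L$. Both claims follow. Assume now that $k\ge1$, so that $r=L/\sqrt k$.

*A potential.* Starting from $\nu_{-\Lambda}=\eta$, define $\nu_t,h_t,I_t,Q_t,Z_t,Z_t'$ by applying Lemma 3 conditionally on the earlier blocks. Write $\mathbb E_t$ for this conditional expectation. The definitions are consistent because $\epsilon_{t+1}=\epsilon_t+2a_t$.

In every executed round $k_t\ge\frac k2(3/4)^{t_+}$, so
$$\frac{32L^2}{k_t}\le64r^2(4/3)^{t_+},\qquad\frac{32L^2}{4a_tk_t}\le\frac r{10}(3/2)^{t_+}.\tag{15}$$
By Lemma 2 and the inequality $[z-a]_+\le z^2/(4a)$, the last two terms of (13) sum to at most
$$\frac r{10}(3/2)^{t_+}\Big(\tfrac12\|\nu_t-p_t\|^2+\mathbb E_t\|p_{t+1}-p_t\|^2\Big).$$
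For $t<0$ this is at most $r$, since $\|\nu_t-p_t\|\le2$ and $\|p_{t+1}-p_t\|\le1$. For $t\ge0$ it is at most $\beta_t(I_t+Q_t)/10$, by Pinsker's inequality and (12).

Set $\Psi_t=h_t+0.6\beta_tI_t$. Since $0.6\beta_{t+1}=0.9\beta_t$, inequalities (12) and (13) give
$$\mathbb E_t\Psi_{t+1}\ \le\ \mathbb E_th_{t+1}+0.9\beta_tQ_t\ \le\ \Psi_t+r\,\mathbb I\{t<0\}.\tag{16}$$
Let $Z_{\rm in}=\|A(\eta-p^{\rm in})-\tau_{-\Lambda}\|_{\mathcal F}$. Lemma 2 gives $\mathbb EZ_{\rm in}^2\le128r^2$. Therefore
$$\Psi_{-\Lambda}=[Z_{\rm in}-40r]_++0.6\,r(2/3)^\Lambda\rho^2$$
has mean at most $2r$. By (16),
$$\mathbb E\Psi_T\le(\Lambda+2)r,\qquad\mathbb EQ_t\le2(\Lambda+2)(2/3)^t\quad(0\le t<T).\tag{17}$$

*The IPM.* Summing the updates of $\tau$ shows that $\|A(\eta-p_T)-\tau_T\|_{\mathcal F}\le Z_{\rm in}+\sum_tZ_t'$. The definition of $h_T$ bounds $\|\tau_T\|_{\mathcal F}$, and we obtain
$$\operatorname{IPM}(p_T)\le Z_{\rm in}+\sum_tZ_t'+\epsilon_T+h_T+\|A(\nu_T-p_T)\|_{\mathcal F}.\tag{18}$$
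Since $k_T=0$, we have $\beta_T\ge r(4/3)^T>rk=L^2/r$. Thus
$$\|A(\nu_T-p_T)\|_{\mathcal F}\le3L\sqrt{I_T/2}\le0.6\beta_TI_T+2L^2/\beta_T\le0.6\beta_TI_T+2r .$$
The last two terms of (18) therefore sum to at most $\Psi_T+2r$. Also, $\epsilon_T\le40r+320(\Lambda+9)r$.

For $t<0$, Lemma 2 gives $\mathbb EZ_t'\le\sqrt{32}\,r$. For $t\ge0$, Lemma 2 together with (12), (15), and (17) gives
$$\mathbb E(Z_t')^2\le128(\Lambda+2)r^2(8/9)^t .$$
Summing in (18) yields $\mathbb E\operatorname{IPM}(p_T)\le C(\Lambda+1)r$. The first claim follows from $r\le L\sqrt{2(2\Lambda+9)/N}$.

*Distance from the input rule.* Let $\Lambda=0$. The event $\Omega=\{Z_{\rm in}\le40r\}$ depends only on the initial block and has probability at least $0.92$. On it, $\Psi_0=0.6r\rho^2$, so (16) gives $\mathbb E[Q_t\mathbb I_\Omega]\le\rho^2(2/3)^t$. By (12),
$$\mathbb E\big[\|p_T-p^{\rm in}\|\,\mathbb I_\Omega\big]\le\rho\sum_{t\ge0}(2/3)^{t/2}\le6\rho .$$
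Markov's inequality bounds the probability that $\|p_T-p^{\rm in}\|>40\rho$ by $0.08+0.15<1/4$. ∎

## B Proof of Theorem 1

Condition on the pilot and let $\rho^2=\operatorname{KL}(\eta\|p^0)$. We first show that, with probability at least $1-\delta/2$, the output $\widehat p$ of Algorithm 2 satisfies
$$\operatorname{IPM}(\widehat p)\le C\Gamma,\qquad\|\widehat p-\eta\|\le C\rho_m .\tag{19}$$
If $M<J$, then $m\le C\log(2/\delta)$, and (19) follows from $\operatorname{IPM}(\widehat p)\le3L$ and $\|\widehat p-\eta\|\le2$. Otherwise each group has at least $m/(6J)$ samples.

Call a candidate $p$ *good* if $\operatorname{IPM}(p)\le C_1\Gamma$ and $\|p-p^0\|\le40\rho$. For a large enough $C_1$, Lemma 4 and Markov's inequality give the following.

- If $\rho\le1$, each run from the pilot is good with probability at least $1/2$.
- If $\rho>1$, each run from the uniform rule is good with probability at least $3/4$. Indeed, its initial divergence is at most $\log c\le(3/2)^{\Lambda_c}$, and the distance condition holds automatically.

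The groups are independent, so a good candidate $p^*$ exists with probability at least $1-2^{-J}\ge1-\delta/4$.

Now condition on the $2J$ candidates. For each of them, $|\widehat{\operatorname{IPM}}(p)-\operatorname{IPM}(p)|$ is at most the supremum over $\mathcal F$ of the absolute centered validation average. By Lemma 2, that supremum has mean at most $12L/\sqrt M$ and changes by at most $6L/M$ when one sample is replaced. The summands of $\widehat d(p)^2$ lie in $[0,4]$ and have variance at most $4\|p-p^0\|^2$.

Apply McDiarmid's and Bernstein's inequalities with a union bound, using $\log(J/\delta)\le C\log(2/\delta)$. With probability at least $1-\delta/4$, all candidates satisfy
$$|\widehat{\operatorname{IPM}}(p)-\operatorname{IPM}(p)|\le C_2\Gamma,\qquad\widehat d(p)\le2\|p-p^0\|+s,\qquad\|p-p^0\|\le2\widehat d(p)+s,$$
where $s=C_2\sqrt{\log(2/\delta)/m}$.

Set $C_0=C_1+C_2$. On these events $p^*$ passes the test in Step 4, and so
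$$\operatorname{IPM}(\widehat p)\le(C_1+2C_2)\Gamma,\qquad\|\widehat p-p^0\|\le2\widehat d(p^*)+s\le160\rho+3s .$$
Since $\|p^0-\eta\|\le\sqrt2\rho$, this proves (19).

In (10), bound the last term either by using $\|\eta(X)-\widehat p(X)\|_1\le2$ or by the Cauchy–Schwarz inequality. Taking the infimum over $f\in\mathcal F$ shows that, on the event (19),
$$|\operatorname{Cov}(q)-H(q)|\le\min\{D_1(\chi_q),\,C\rho_mD_2(\chi_q)\}+C\Gamma$$
simultaneously for all $q$. The tail bounds of Lemma 1, each at level $\delta/2$, now give (7) and (9). ∎

## C Proof of Theorem 2

**Upper bound.** Run Algorithm 1 from the uniform rule with $\Lambda=\Lambda_c$ and $N=\lfloor m/2\rfloor$. By (10), $|\operatorname{Cov}(q)-H(q)|\le\varepsilon+\operatorname{IPM}(p)$ for all $q$. Integrating the tails in Lemma 1 gives
$$\mathbb E|H(\widehat q)-(1-\alpha)|\le1/n+\sqrt{\pi/(2n)}\le3/\sqrt n .$$
Apply Lemma 4 and let $\mathfrak R$ decrease to $\mathfrak R_m(\mathcal F)$.

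**Scores for the lower bound.** Let $\alpha_*=\min\{\alpha,1-\alpha\}$. For a $[0,1]$-valued function $g$, define the atomless score
$$S_g(x,y)=\xi_1+\mathbb I\{\xi_2>g(x,y)\},$$
with $(\xi_1,\xi_2)$ uniform on $[0,1]^2$. It suffices to consider thresholds in $[0,2]$. We have $\chi_q=qg$ for $q\le1$, and $\chi_q=1-(2-q)(1-g)$ for $q\ge1$. Since $\mathcal F$ is convex and contains zero, $D_1(\chi_q)\le D_1(g)$.

The coverage gap depends on the problem only through $\mu=\mathbb Eg(X,Y)$; denote it by $\ell(q,\mu)$. For all $q$, $\mu$, and $\mu'$,
$$\ell(q,\mu)+\ell(q,\mu')\ge\alpha_*|\mu-\mu'|.\tag{20}$$
For $q\le1$, this follows from $\mu,\mu'\in[0,1]$ and the identity
$$\mu'\big(q\mu-(1-\alpha)\big)-\mu\big(q\mu'-(1-\alpha)\big)=(1-\alpha)(\mu-\mu').$$
For $q\ge1$, replace $(q,\mu,\mu',1-\alpha)$ by $(2-q,1-\mu,1-\mu',\alpha)$.

**The terms $\mathfrak R_m$ and $\varepsilon$.** Let $\mathcal G'$ be any family of $[0,1]$-valued functions with $D_1(g)\le\varepsilon$. Fix $m$ triples $(x_j,y_j,y_j')$ and put $v_j(g)=(g(x_j,y_j)-g(x_j,y_j'))/2$.

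For $\sigma\in\{\pm1\}^m$, define a distribution as follows. Draw $j$ uniformly from $[m]$ and set $X=x_j$. Set $Y=y_j$ if $\sigma_j=1$, and $Y=y_j'$ otherwise. The mean of $g$ is then $\frac1m\sum_j\sigma_jv_j(g)$ plus a term that does not depend on $\sigma$.

Let $O$ be the set of indices not drawn in training. The learner of problem $\sigma$ returns $S_g$, where $g\in\mathcal G'$ maximizes $|\sum_{j\in O}\sigma_jv_j(g)|$ up to an arbitrarily small error. We choose $g$ as a function of $O$ and the unordered pair $\{\sigma_O,-\sigma_O\}$. If some $x_j$ coincide, the learner first draws the indices from their conditional distribution given the samples.

Take $\sigma$ uniform. Condition on the training and calibration indices, the signs outside $O$, and the pair $\{\sigma_O,-\sigma_O\}$. This fixes every input of the calibration method. The two remaining values of $\sigma$ are equally likely, and their means differ by $\frac2m|\sum_{j\in O}\sigma_jv_j(g)|$. By (20), and then Jensen's inequality over $O$,
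$$\mathcal M\ge\frac{\alpha_*}m\,\mathbb E\sup_{g\in\mathcal G'}\Big|\sum_{j\in O}\sigma_jv_j(g)\Big|\ge\frac{\alpha_*}m\Big(1-\frac1m\Big)^m\,\mathbb E\sup_{g\in\mathcal G'}\Big|\sum_{j\in[m]}\sigma_jv_j(g)\Big| .$$
Taking the supremum over triples gives $\mathcal M\ge\alpha_*\mathfrak R_m(\mathcal G')/4$.

The choice $\mathcal G'=\mathcal G$ gives $\mathcal M\ge\alpha_*\mathfrak R_m(\mathcal F)/4$. The family of all $[0,\varepsilon]$-valued functions is also admissible, and its complexity is $\varepsilon/2$. It gives $\mathcal M\ge\alpha_*\varepsilon/8$.

**The term $n^{-1/2}$.** Take distinct instances $x_{j,i}$ for $j\in[R]$ and $i\in\{0,1\}$, and let $\gamma=1/(8\sqrt n)$. Index the problems by independent uniform bits $b_1,\dots,b_R$ and a uniform sign $s$. In each problem, $Y=1$ and $X=x_{j,i}$, where $j$ is uniform and $i=b_j$ with probability $1/2+s\gamma$.

The learner returns $S_g$, where $g(x_{j,i},y)=\mathbb I\{i=b_j\}$ if $j$ was not drawn in training, and $g=0$ elsewhere. This function does not depend on the label, so $D_1(g)=0$.

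As $R\to\infty$, the $m+n$ sampled indices $j$ are distinct with probability tending to one. Condition on such indices. The training samples and $g$ are then independent of $s$, and $\mu=(1-m/R)(1/2+s\gamma)$. The only information about $s$ consists of $n$ independent Bernoulli$(1/2+s\gamma)$ variables.

The KL divergence between their two possible joint distributions is at most $4n\gamma^2/(1/4-\gamma^2)\le18n\gamma^2$. By Pinsker's inequality, the total variation distance is below $1/2$. Integrating (20) over the common part of the two distributions and letting $R\to\infty$ gives
$$\mathcal M\ge\tfrac12\cdot\tfrac12\cdot\alpha_*\cdot2\gamma=\frac{\alpha_*}{16\sqrt n}.$$
The three bounds together give $\varepsilon+\mathfrak R_m(\mathcal F)+n^{-1/2}\le(8+4+16)\mathcal M/\alpha_*$. ∎

## D Proof of Theorem 3

In this proof, norms are those of $\mathcal H$. Let $d_t=\theta_t-\theta_{t-1}$ and $\omega=\sqrt2\kappa$. The bounds on $K$ give $\|d_t\|\le\omega$, and the definition of $\widehat y_t$ gives $\langle\theta_{t-1},d_t\rangle\le0$. Hence $\|\theta_m\|\le\omega\sqrt m$.

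Let $\mu_t$ be the mean of $d_t$ given the previous samples, and let $W=\sum_t(d_t-\mu_t)$. The reproducing property gives, for all $f\in\mathcal H$,
$$A(\eta-p)(f)=\frac1m\sum_t\langle f,\mu_t\rangle=\frac1m\langle f,\theta_m-W\rangle .\tag{21}$$

We bound $W$ by a variant of the hyperbolic cosine method of [23]. Fix $v\in\mathcal H$ and $\lambda>0$, and let $d$ be random with $\|d\|\le\omega$ and mean $\mu$. Write $v-\mu=bu$ with $b\ge0$ and $\|u\|=1$. Then
$$\|v+d-\mu\|^2\le b^2+2b\langle u,d\rangle+\omega^2 .$$
The function $z\mapsto\cosh(\lambda\sqrt z)$ is increasing and convex on $[0,\infty)$. We may therefore replace $\langle u,d\rangle\in[-\omega,\omega]$ by a variable $\zeta\in\{-\omega,\omega\}$ with the same mean. By Hoeffding's lemma and the identity $b+\mathbb E\zeta=\langle u,v\rangle$,
$$\mathbb E\cosh(\lambda\|v+d-\mu\|)\le\mathbb E\cosh(\lambda(b+\zeta))\le e^{\lambda^2\omega^2/2}\cosh(\lambda\|v\|).$$
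Iterating gives $\mathbb E\cosh(\lambda\|W\|)\le e^{m\lambda^2\omega^2/2}$, and hence $\mathbb P\{\|W\|\ge s\}\le2e^{-s^2/(2m\omega^2)}$.

Thus $\|W\|\le2\kappa\sqrt{m\log(4/\delta)}$ with probability at least $1-\delta/2$. On that event, (21) yields
$$|A(\eta-p)(f)|\le\kappa\big(\sqrt2+2\sqrt{\log(4/\delta)}\big)\|f\|/\sqrt m\qquad\text{for all }f\in\mathcal H .$$
Substitute this in (10), take the infimum over $f$, and apply the tail bounds of Lemma 1 at level $\delta/2$. ∎

## E Additional results

The first result shows that the dependence on $n$ in (3) reflects the behavior of the original weights.

**Proposition 1.** Let $c=20$, $\alpha=0.1$, $n\ge100$, and $K(z,z')=\mathbb I\{z=z'\}$. There are a distribution and an atomless score for which, as $m\to\infty$:

- the weights minimizing $\Phi$ for the unit ball of $\mathcal H$, without optional constraints, give coverage zero with probability tending to one;
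- the excess gap $G_m^K$ of Theorem 3 tends to zero.

*Proof.* Let $X$ be uniform on $100n$ points, let $Y=1$, and let $S(x,y)=\mathbb I\{y=1\}+\xi$ with $\xi$ uniform on $[0,1]$. With probability tending to one, every training frequency $\mu_x$ is at most $0.02/n$.

Here $\Phi$ is the Euclidean distance between the weighted calibration distribution and the empirical training distribution. At a point occurring $n_x\ge1$ times in calibration, the minimizer therefore gives label $y$ the mass
$$\mu_x\mathbb I\{y=1\}+(n_x/n-\mu_x)/c .$$
Label $1$ receives total mass at most $0.02+0.05$. The other labels receive at least $0.93>0.9(1+1/n)$. Hence $\widehat q\le1$ and the coverage is zero.

For the second claim, on the support of $X$ each $\chi_q$ equals a constant plus a multiple, of magnitude at most one, of the indicator of the $100n$ pairs $(x,1)$. That indicator has norm $10\sqrt n$, so $G_m^K\to0$. ∎

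The next result adapts to the instance distribution $P_X$ and needs no complexity bound as input. Let $\mathfrak R_k(\mathcal F,P_X)$ be defined as in (4) with $k$ i.i.d. triples, taking the expectation over the triples and the supremum over their distributions with instance marginal $P_X$.

**Proposition 2.** Let $m\ge2$ and $T=\lceil\log_2(m^2\log c)\rceil$, and suppose $k=\lfloor m/(2T+1)\rfloor\ge1$. Initialize as in Step 2 of Algorithm 1 with the uniform rule. Run rounds $t=0,\dots,T-1$ with parameters $(k,\beta_t,0,0)$, where $\beta_t=2^tB/(m\log c)$. For every atomless score,
$$\mathbb E|\operatorname{Cov}(\widehat q)-(1-\alpha)|\le\mathbb ED_1(\chi_{\widehat q})+(6T+8)\,\mathfrak R_k(\mathcal F,P_X)+\frac Bm+\frac3{\sqrt n}.$$

*Proof.* Write $R=\mathfrak R_k(\mathcal F,P_X)$ and use the notation of Lemma 4. A zero-sum vector with $\|u\|_1\le s$ equals $s\,\mathbb E(e_y-e_{y'})/2$ for some distribution of $(y,y')$. Symmetrization and Jensen's inequality therefore give $\mathbb EZ_{\rm in}\le4R$, $\mathbb EZ_t\le4R$, and $\mathbb EZ_t'\le2R$.

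Let $\Psi_t=h_t+\beta_tI_t/2$. Then $\mathbb E\Psi_0\le4R+B/(2m)$, and Lemma 3 gives $\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+4R$. Since $\beta_T\ge Bm$,
$$\|A(\nu_T-p_T)\|_{\mathcal F}\le B\sqrt{I_T/2}\le\beta_TI_T/2+B/(4m).$$
Inequality (18) now yields $\mathbb E\operatorname{IPM}(p_T)\le(6T+8)R+B/m$. Conclude with Lemma 1, as in the upper bound of Theorem 2. ∎

Finally, the new guarantees can be combined with (2) whenever its terms can be evaluated. For any weights $w$, let $b(q)$ be the quantity (3) evaluated at threshold $q$, plus $\sqrt{\log(4/\delta)/(2n)}$. Known upper bounds may replace the Rademacher complexities.

**Proposition 3.** Given any threshold $\widehat q$, let $q'=\min\{q\ge\widehat q:\widehat H_w(q)+b(q)\ge1-\alpha\}$. For an atomless score, with probability at least $1-\delta$,
$$\max\{\operatorname{Cov}(\widehat q),\,1-\alpha-2b(q')\}\ \le\ \operatorname{Cov}(q')\ \le\ \max\{\operatorname{Cov}(\widehat q),\,1-\alpha\}.$$

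*Proof.* The minimum exists because $\widehat H_w$ and $b$ are right-continuous step functions and $\widehat H_w$ reaches one.

Let $w^*$ be the weights given by the true calibration labels. The proof of Lemma 2 in [6] shows that $|\widehat H_w-\widehat H_{w^*}|\le D+\Phi(w)+\Phi(w^*)$ at every threshold. It also shows that $\Phi(w^*)$ is at most the sum of the last two terms of (3), with probability at least $1-\delta/2$. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this gives $|\widehat H_w(q)-\operatorname{Cov}(q)|\le b(q)$ for all $q$, with probability at least $1-\delta$.

The lower bound follows from the definition of $q'$ and the monotonicity of coverage. For $\widehat q\le q<q'$ we have $\operatorname{Cov}(q)\le\widehat H_w(q)+b(q)<1-\alpha$, and continuity gives the upper bound. ∎
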